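# Limits of node reduction in structured networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Shali, van Waarde, Camlibel and Trentelman showed that strong structural controllability of a network depends on each node system only through a bounded amount of information. We determine how much information is needed for several related properties. As in their work, node systems are given by pattern matrices and have one actuated and one measured state. Two node systems are called equivalent if they are interchangeable in every network. For the property of having at most one uncontrollable mode, the node systems of dimension at most $n$ fall into $2^{\Theta(\sqrt n)}$ equivalence classes. The same holds for controllability itself if the rest of the network is known numerically. For output controllability, invertibility, and fault detection and isolation, two node systems are equivalent if and only if they generate the same set of transfer functions. There are then $2^{\Theta(n^2)}$ classes, and deciding equivalence is $\forall\exists\mathbb R$-complete.

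## I. Introduction

This paper asks how much must be known about a component of an uncertain network in order to certify a property of the whole network. The components, called *node systems*, are linear systems whose matrix entries are only known to be zero, nonzero or arbitrary. Their interconnection is specified in the same way. A property holds *strongly structurally* if it holds for all admissible values of the entries [2], [3].

For controllability, Jia et al. [1] found a remarkably small answer. A single-input single-output node system of any dimension can be replaced, in each of two rank tests, by one of six standard systems of dimension at most two. They proposed extending their results to other properties, including output controllability, fault detection and isolation (FDI), and invertibility.

Subsequent work by Ni et al. [4] treats controllability with multivariable nodes, and notes that the classification then becomes more complicated. Rank conditions for output controllability and FDI of a single structured system appear in [5], [6]. We know of no earlier bounds on node reduction for these properties.

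Two other lines of work are close to ours. The arguments of the non-real eigenvalues permitted by a graph are studied in [7]. The set of systems realizable on a given support is studied in [8], and comparing two such sets is a form of the classical distinguishability problem [9].

We keep the class of node systems used in [1] and make the following contributions.

1. If one uncontrollable mode is tolerated, then $\Theta(\sqrt n)$ bits about a node system of dimension $n$ are necessary and sufficient in the worst case. The same is true for controllability when the rest of the network is known numerically.
2. For output controllability, invertibility and FDI, we characterize interchangeability exactly. It requires equal sets of transfer functions, so a node system with a minimal realization cannot lose even one state.
3. For these last properties, $\Theta(n^2)$ bits are needed, which is the order of the full description of the node. Moreover, deciding interchangeability is complete for the second level of the real polynomial hierarchy.

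All lower bounds hold for node systems that are controllable and observable for every choice of parameters.

Our notion of equivalence is of Myhill–Nerode type. The upper bound in the first result extends the left kernel argument of [1] from vectors to planes, and uses balance in gain graphs [10]. The second result and the hardness proof encode arithmetic by incidences, an idea due to von Staudt that underlies Mnëv's universality theorem [11].

Section II fixes notation and Section III states the problem. Section IV treats uncontrollable modes, and Sections V and VI treat input-output properties. Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries

A *pattern matrix* $\mathcal M$ has entries in $\{0,*,?\}$. Its *pattern class* $\mathcal P(\mathcal M)$ consists of the real matrices that are zero at each $0$ and nonzero at each $*$. Pattern polynomials, such as $*+?z$, are interpreted coefficientwise in the same way. We write $f\sim g$ if $f$ is a nonzero real multiple of $g$.

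The *number of uncontrollable modes* of a linear system is the codimension of its controllable subspace. The *order* of a non-real number $\lambda$ is the least $m\geq2$ for which $\lambda^m$ is real, or $\infty$ if there is none. By convention, $\infty$ divides only $0$.

The class $\forall\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding sentences $\forall\xi\,\exists\eta\;\varphi(\xi,\eta)$. Here $\xi,\eta$ are real vectors, and $\varphi$ is a Boolean combination of polynomial equations and inequalities with integer coefficients [12].

## III. Structured Networks and Equivalent Node Systems

A *node system* is a triple $\Sigma=(\mathcal A,\mathcal B,\mathcal C)$ of pattern matrices of sizes $n\times n$, $n\times1$ and $1\times n$. As in [1], each of $\mathcal B$ and $\mathcal C$ has one entry $*$ and is zero elsewhere. The corresponding states are the *input state* and the *output state*. The graph of $\Sigma$ has an edge $j\to i$ whenever $\mathcal A_{ij}\ne0$.

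A *realization* of $\Sigma$ is a triple $(A,B,C)$ from the three pattern classes. We call $\Sigma$ *strongly minimal* if all its realizations are controllable and observable.

A *structured network* consists of $N$ node systems and pattern matrices $\mathcal W,\mathcal H,\mathcal K$. Its realizations are the systems
$$
\dot x=(A+BWC)x+BHu,\qquad w=KCx. \tag{1}
$$
Here $A,B,C$ are block diagonal with realizations of the node systems as blocks, and $W,H,K$ range over their pattern classes. This is the model of [1] with an external output $w$ added. A structured network has a property if all its realizations have it.

An *environment* $E$ is a structured network in which node 1 is left vacant. Inserting $\Sigma$ gives the network $E[\Sigma]$. In a *numerical environment*, the other nodes and the matrices $W,H$ are instead given by fixed real matrices.

**Definition 1.** Node systems $\Sigma$ and $\Sigma'$ are *equivalent* for a property if, for every environment $E$, the network $E[\Sigma]$ has the property if and only if $E[\Sigma']$ has it.

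The main result of [1] has the following consequence.

**Proposition 2** ([1, Secs. IV–V]). *For controllability, there are at most 37 equivalence classes of node systems.*

Indeed, the node systems that are not strongly structurally controllable are all equivalent. Each of the others matters only through its pair of standard systems.

A summary of a node system that suffices in every environment must distinguish inequivalent node systems, and the name of the class is such a summary. The number of bits required is therefore the logarithm of the number of classes.

**Problem 3.** For a given property, determine when two node systems are equivalent, and how many classes of node systems of dimension at most $n$ there are.

**Example 4.** Let $\Sigma_\ell$ have the $*$ edges $1\to2\to\dots\to\ell\to1$, input state $1$ and output state $\ell$. Its transfer functions are $\alpha/(s^\ell-a)$ with $\alpha,a\neq0$. For every $\ell$, it satisfies conditions (C3) and (C5) of [1] in the first and second rank test, respectively. Hence all $\Sigma_\ell$ are equivalent for controllability.

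## IV. Node Reduction and Uncontrollable Modes

We first consider two small changes to the question studied in [1].

**Theorem 5.** *The node systems of dimension at most $n$ fall into $2^{\Theta(\sqrt n)}$ equivalence classes in each of the following cases:*

1. *the property is that of having at most one uncontrollable mode;*
2. *the property is controllability, and Definition 1 is applied to numerical environments.*

*The lower bound already holds for strongly minimal node systems.*

Thus no finite set of standard node systems exists in either case. On the other hand, almost all of the $\Theta(n^2)$ bits describing a node system remain invisible to the network.

**Example 6.** Drive $\Sigma_3$ and $\Sigma_\ell$ by a common input. The uncontrollable modes are the common roots of $s^3-a$ and $s^\ell-a'$. For $\ell=3$ there can be three of them. For $\ell=5$ a common root must be real, so there is at most one.

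The example suggests the source of the exponent $\sqrt n$. A node system can contain many disjoint cycles, and there are $2^{\Theta(\sqrt n)}$ sets of lengths with sum at most $n$. The harder half of Theorem 5 shows that everything else the network can detect takes only $O(n^{1/3}\log n)$ bits.

## V. Node Reduction and Input-Output Properties

Let $F$ be the transfer matrix of (1). We consider four properties.

- **(P1)** Output controllability: the rows of $F$ are linearly independent over $\mathbb R$.
- **(P2)** Left invertibility: $F$ has full column rank over $\mathbb R(s)$.
- **(P3)** Right invertibility: $F$ has full row rank over $\mathbb R(s)$.
- **(P4)** Solvability of the FDI problem with fault vector $u$. By [6, Thm. 2], this means that the columns of $F$ are nonzero and their first nonzero Markov parameters are linearly independent.

The *transfer set* $\mathcal G(\Sigma)$ is the set of transfer functions of all realizations of $\Sigma$.

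**Theorem 7.** *For each of (P1)–(P4), two node systems $\Sigma$ and $\Sigma'$ are equivalent if and only if $\mathcal G(\Sigma)=\mathcal G(\Sigma')$. Inequivalent node systems are separated by an environment with one external input, one external output and no feedback.*

The same obstruction applies to the least dimension $d(E[\Sigma])$ of the controllable subspace among all realizations. It even rules out preserving this dimension within a constant factor.

**Corollary 8.**

1. *If some realization of $\Sigma$ is controllable and observable, then no node system of smaller dimension is equivalent to $\Sigma$ for any of (P1)–(P4).*
2. *If $\mathcal G(\Sigma)\not\subseteq\mathcal G(\Sigma')$, there is an $n_0$ such that, for every $L$, some environment satisfies $d(E[\Sigma])\leq n_0$ and $d(E[\Sigma'])>L$.*

**Example 9.** The first controlled mass-spring-damper system in the running example of [1] has transfer functions
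$$\frac{\alpha s^2}{s^4+a_3s^3+a_2s^2+a_0}$$
with all parameters nonzero. It is reduced in [1] to standard systems of dimension at most two. For (P1)–(P4), all four states are needed.

## VI. Number of Classes and Complexity of Equivalence

Theorem 7 leaves open whether transfer sets have short descriptions, and whether they are easy to compare. The next two theorems answer both questions negatively.

**Theorem 10.** *For each of (P1)–(P4), the node systems of dimension at most $n$ fall into $2^{\Theta(n^2)}$ classes. For every $k\geq1$, there are $3^{k^2}$ pairwise inequivalent strongly minimal node systems of dimension $8k+3$.*

**Theorem 11.** *For each of (P1)–(P4), deciding whether two given node systems are equivalent is $\forall\exists\mathbb R$-complete. This remains true for strongly minimal node systems with acyclic graphs.*

By comparison, the standard systems of [1] are found in polynomial time by a color change rule.

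## VII. Conclusion and Discussion

For the node systems of [1], the information required about a node of dimension $n$ is as follows.

| Property | Bits in the worst case |
|---|---|
| Controllability [1] | $O(1)$ |
| At most one uncontrollable mode | $\Theta(\sqrt n)$ |
| Controllability in numerical environments | $\Theta(\sqrt n)$ |
| Output controllability, invertibility, FDI | $\Theta(n^2)$ |

These bounds concern reductions that are valid in every environment. Restricted topologies may permit more.

We leave two questions open. The first concerns the property of having at most $d$ uncontrollable modes, for fixed $d\geq2$. The lower bound of Theorem 5 carries over by adding $d-1$ isolated integrators to the environment, but we have no matching upper bound. The second is whether the classes in Theorem 5 can be computed efficiently, since our proof only counts them.

## Appendix

### A. Proof of the lower bound in Theorem 5

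Let $n\geq9$, and let $I$ be the set of odd integers in $(\sqrt n/3,\sqrt n]$. Then $|I|\geq\sqrt n/3-1$, and no element of $I$ divides another.

For nonempty $S\subseteq I$, let $\Sigma_S$ be the series connection of the $\Sigma_\ell$, $\ell\in S$, by $*$ edges. Its dimension is at most $n$. Its transfer functions are $\alpha/\prod_{\ell\in S}(s^\ell-a_\ell)$, so it is strongly minimal. A number of order $m\in I$ is an eigenvalue of some realization exactly when $m$ divides an element of $S$, that is, when $m\in S$. It suffices to find, for each $m\in I$, an environment that detects this.

In case 2, drive the vacant node and a fixed controllable oscillator with eigenvalues $e^{\pm i\pi/m}$ by a common input. A realization is uncontrollable exactly when the two nodes share an eigenvalue. This is possible if and only if $m\in S$.

In case 1, take strongly minimal node systems in companion form whose characteristic polynomials have the patterns
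$$
s^m+*\qquad\text{and}\qquad s^j+*s+*\quad(2\leq j<m). \tag{2}
$$
Set $\mathcal W=0$. Give each of these nodes its own external input, and let every input also drive the vacant node, all with $*$ gains.

A row vector $(x_1,\dots,x_N)$ annihilates the controllable subspace exactly when, for each $k\geq2$, the sequence $(x_kA_k^tB_k)_{t\geq0}$ is a prescribed nonzero multiple of $(x_1A_1^tB_1)_{t\geq0}$. All nodes are controllable, so each block $x_k$ determines the whole vector. It follows that the uncontrollable eigenvalues are the common eigenvalues of all nodes, and that the uncontrollable polynomial divides a polynomial $s^m+a$ with $a\ne0$. The latter has exactly one real root, counted with multiplicity. So there are at least two uncontrollable modes if and only if there is a non-real common eigenvalue $\lambda$.

The order $r$ of such a $\lambda$ divides $m$. If $r<m$, then $\lambda$ is not a root of any $s^r+*s+*$. Hence $r=m$. Conversely, if $r=m$, then $1,\lambda,\lambda^j$ are pairwise linearly independent over $\mathbb R$ for $2\leq j<m$, so each pattern in (2) admits the root $\lambda$. Thus two uncontrollable modes can occur if and only if $m\in S$. ∎

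### B. Proof of the upper bound in Theorem 5

The *signature* of $\Sigma$ is the set of quadruples $(T,\sigma,\mu,U)$, with $T\in\mathbb R^{2\times2}$ and $\sigma,\mu\in\mathbb R^2$, such that
$$
XA+\mu C=TX,\qquad XB=\sigma,\qquad U=\operatorname{im}[X\ \ \mu] \tag{3}
$$
for some realization and some real matrix $X$ with two rows. The space $U$ is $T$-invariant. Indeed, $X=0$ forces $\mu=0$, and otherwise $U=\operatorname{im}X$ or $U=\mathbb R^2$.

**Lemma 12.** *Node systems with the same signature are equivalent in both cases of Theorem 5.*

*Proof.* A real linear map on a space of dimension at least two has an invariant plane. Apply this to the annihilator of the controllable subspace. We find that (1) has at least two uncontrollable modes if and only if
$$X(A+BWC)=TX,\qquad XBH=0$$
for some $T\in\mathbb R^{2\times 2}$ and some $X$ of rank two. Likewise, (1) is uncontrollable if and only if these equations have a solution with $X\neq0$.

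Partition $X=[X_1\ \cdots\ X_N]$, and put $\sigma_k=X_kB_k$ and $\mu_k=\sum_j\sigma_jW_{jk}$. The equations become $X_kA_k+\mu_kC_k=TX_k$ and $\sum_k\sigma_kH_k=0$, where $H_k$ is row $k$ of $H$. Moreover, $\operatorname{im}X=\sum_k\operatorname{im}[X_k\ \ \mu_k]$. So node 1 enters only through its quadruple. ∎

We will count signatures using the following fact. It holds because a real vector space is not a finite union of proper subspaces.

> **(F)** A finite list of vectors has a vanishing real linear combination with nonzero coefficients at specified places if and only if each vector at a specified place lies in the span of the others.

Let $\Lambda=\mathbb R[T]$ for a non-scalar $T$. This is a two-dimensional commutative algebra, and the group $\Lambda^\times/\mathbb R^\times$ is infinite. Two units are *parallel* if they have the same class in this group.

A *gain system* is a square homogeneous linear system in unknowns $x_j\in\Lambda$ whose terms have the form $a_e\gamma_ex_j$. Each $\gamma_e$ is a fixed unit. The $a_e$ are independent real parameters of type $*$ or $?$. The bipartite multigraph $\Gamma$ of the system has the equations and unknowns as vertices, and one edge for each term.

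The *gain* of a cycle of $\Gamma$ is the product of the classes of the $\gamma_e^{\pm1}$ along it, with alternating signs. A graph is *balanced* if all cycle gains are $1$. In that case, rescaling equations and unknowns along a spanning forest makes all $\gamma_e$ real.

We call $\Gamma$ *nearly balanced* if it is unbalanced but $\Gamma-e$ is balanced for some edge $e$. Rescaling then shows that, for some $\delta\ne1$,
$$
\text{all cycle gains lie in }\{1,\delta,\delta^{-1}\}. \tag{4}
$$

Finally, a system is *fully indecomposable* if $\Gamma$ has a perfect matching and no nonempty proper set $Q$ of unknowns contains all the unknowns of $|Q|$ equations.

**Lemma 13.** *Consider a fully indecomposable gain system with at least two terms. Either $\Gamma$ is nearly balanced, or the system has a solution in units for some choice of parameters that are all nonzero.*

*Proof.* The hypotheses imply that every equation has at least two terms. We maintain unit values of the unknowns and a partition of the unknowns into clusters. Each cluster $Q$ is connected by $|Q|-1$ *used* equations. These involve only $Q$, and in each of them all terms $\gamma_ex_j$ are parallel. We start with singletons.

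Suppose that, in an unused equation, all terms but one are parallel and belong to one cluster, while the remaining term belongs to another cluster. Multiply the values in the second cluster by a unit that makes this term parallel to the others. Merge the two clusters and declare the equation used. Repeat as long as possible.

Now rescale the clusters so that terms from different clusters are never parallel. This is possible because $\Lambda^\times/\mathbb R^\times$ is infinite. By (F), an equation can be satisfied with nonzero coefficients unless all its terms but one are parallel and the remaining term $e$ is not. If no equation is of this kind, we are done.

Otherwise, such an equation is unused, and its parallel terms belong to one cluster $Q$. So does $e$, since no further merge was possible. Then $|Q|$ equations involve only $Q$. Hence $Q$ contains all unknowns, and all other equations are used. It follows that $\Gamma-e$ is connected and balanced, and that $e$ closes a cycle of gain different from $1$. ∎

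In the next two lemmas, $\Lambda=\mathbb C$. For each $m\in\{2,3,\dots,\infty\}$ we fix a number $\lambda=\lambda_m$ of order $m$. A gain system is *regular* if it is nonsingular for all admissible parameters. If the $\gamma_e$ along a cycle are specified as integer powers of $\lambda$, the alternating sum of these integers is the *exponent* of the cycle.

Call a set of orders *thin* if there are four integers in $[1,6n]$ such that every member divides one of them. An integer in this range has $O(n^{1/3})$ divisors [13, Thm. 315]. Hence there are $2^{O(n^{1/3})}$ thin sets.

**Lemma 14.** *Consider a fully indecomposable gain system in which all $\gamma_e$ are integer powers of $\lambda$, and all cycle exponents have absolute value at most $L\leq3n$. The set of orders at which it is regular is thin, or contains all orders, or equals $\{m:m\nmid\ell\}$ for some $1\leq\ell\leq L$.*

*Proof.* First suppose that all cycles avoiding some edge $e$ have exponent zero. After rescaling by powers of $\lambda$, we have $\gamma_e=\lambda^\ell$ with $|\ell|\leq L$, and all other factors equal $1$. The determinant is $p+\lambda^\ell q$, where $p,q$ are real polynomials in the parameters.

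If $m\mid\ell$, the real factor $\lambda^\ell$ can be absorbed into $a_e$, so regularity means that $p+q$ never vanishes. If $m\nmid\ell$, it means that $p$ and $q$ never vanish together. The first condition implies the second, which proves the claim in this case.

Now suppose that there is no such edge, and that the system is regular at some order. By Lemma 13, $\Gamma$ is nearly balanced there. This order therefore divides one nonzero cycle exponent and fails to divide another. Fix two such exponents $a,b$, and note that $|a|\neq|b|$. By Lemma 13 and (4), every order at which the system is regular divides one of the nonzero integers $a$, $b$, $a+b$, $a-b$. ∎

**Lemma 15.** *Consider the fully indecomposable gain systems in which one term $e$ has a variable factor $\psi\in\mathbb C^\times$, at most $n$ terms have the factor $\lambda$, and all others have the factor $1$. There are $2^{O(n^{1/3}\log n)}$ possibilities for the set of pairs $(m,\psi)$ at which such a system is regular.*

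*Proof.* If $e$ lies on no cycle, then $\psi$ can be scaled away and Lemma 14 applies. Otherwise, fix a cycle through $e$, and write its gain as the class of $\psi\lambda^{-k}$ with $|k|\leq n$.

Suppose that all cycles avoiding $e$ have exponent zero. The determinant argument above shows that regularity depends only on whether $\psi\sim\lambda^k$. This gives $O(n)$ possibilities.

Otherwise, fix a cycle avoiding $e$ with exponent $\ell$, where $1\le|\ell|\le n$. If $m\nmid\ell$, then by Lemma 13 and (4), regularity requires
$$
\psi\sim\lambda^k,\qquad\psi\sim\lambda^{k+\ell}\qquad\text{or}\qquad\psi\sim\lambda^{k-\ell}. \tag{5}
$$
After each of these three substitutions, Lemma 14 leaves $2^{O(n^{1/3})}$ possibilities for the set of regular orders.

There remain $O(n^{1/3})$ orders dividing $\ell$. Fix one of them. If $\Gamma-e$ is balanced at this order, regularity again depends only on whether $\psi\sim\lambda^k$. If not, (5) holds with $\ell$ replaced by the exponent of an unbalanced cycle of $\Gamma-e$. Each such order thus contributes a factor $O(n)$. ∎

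Next, let $T$ be invertible with real eigenvalues, and suppose that $T^2$ is not scalar. Then the class of $T$ has infinite order. Let $\mu\neq0$ not be an eigenvector of $T$. We identify $\mathbb R^2$ with $\Lambda=\mathbb R[T]$ so that $\mu=1$, and define
$$J=\{k\in\mathbb Z:\ \text{(3) has a solution with }\mu=1\text{ and }\sigma\sim T^k\}.$$

**Lemma 16.** *For node systems of dimension at most $n$, there are $O(n^2)$ possibilities for $J$.*

*Proof.* Column $j$ of the first equation in (3) reads
$$
Tx_j=\sum_iA_{ij}x_i+C_j\mu. \tag{6}
$$
Since it may be multiplied by any nonzero real number, we can treat the coefficient of $Tx_j$ as a $*$ parameter.

Let $R$ be the set of states reachable from the input state. The equations with $j\in R$ involve no states outside $R$. The other equations can always be solved: choose their entries of $A$ so small that the corresponding Sylvester equation is nonsingular. We may therefore ignore them.

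If the output state is not in $R$, multiplying solutions by powers of $T$ shows that $J=\emptyset$ or $J=\mathbb Z$. Otherwise, let $V\subseteq R$ consist of the states from which the output state is reachable. The equations for $R\setminus V$ are satisfied by setting these unknowns to zero.

Take the equations for $V$, regard $\mu$ as an unknown, and add the equation $ax_{\rm in}+a'T^k\mu=0$. Here $x_{\rm in}$ belongs to the input state and $a,a'$ are of type $*$. Let $e$ be the term $a'T^k\mu$. This gain system has a nonzero diagonal and a strongly connected digraph, so it is fully indecomposable [14, Ch. 4]. By Lemma 13, $k\notin J$ implies that it is nearly balanced.

Suppose that a cycle avoiding $e$ has exponent $\ell\neq0$. As in (5), we obtain $\mathbb Z\setminus J\subseteq\{k_0,k_0\pm\ell\}$ with $|k_0|,|\ell|\leq n$. This gives $O(n^2)$ possibilities.

Otherwise, the states in $V$ can be assigned integer levels so that every edge raises the level by one. For any realization, back substitution then gives a solution $X^0$ with $\mu=1$ that vanishes on $R\setminus V$. It has $\sigma^0=\alpha T^{k_0}$, where $\alpha\in\mathbb R$, and $-k_0$ is the number of states on any path from input to output.

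Suppose that $J$ contains some $k\neq k_0$, witnessed by a realization and a solution $X$. For every $\rho\in\Lambda$, the matrix $X^0+\rho(X-X^0)$ is a solution with $\mu=1$. Its value of $\sigma$ is $\sigma^0+\rho\sigma'$, where $\sigma'=XB-\sigma^0$. If $\sigma'$ is a unit, this gives all of $\Lambda$. If not, then $\alpha\neq0$, and $\sigma^0,\sigma'$ are linearly independent over $\mathbb R$. Real $\rho$ then give every line except that of the non-unit $\sigma'$. Thus $J\subseteq\{k_0\}$ or $J=\mathbb Z$. ∎

*Proof of the upper bound.* Let $\Omega$ be the set of subspaces of $\mathbb R^2$ of dimension at most one. No parameter occurs in two of the equations (6). By (F), whether they can be satisfied depends only on which of the vectors $x_j,Tx_j,\mu$ vanish and which span the same line.

Consequently, a bijection of $\Omega$ that fixes $0$ and intertwines the actions of $T$ and $T'$ preserves membership in every signature. Here $\sigma,\mu$ are replaced by their spans, and $U=\mathbb R^2$ is left unchanged. So it suffices to record one quadruple of each isomorphism type.

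*Real eigenvalues.* If $T$ is singular or $T^2$ is scalar, there are five cases up to similarity and scaling. In each, all lines but at most two are fixed, or are swapped in pairs, or are sent to one common element of $\Omega$. This gives finitely many types of quadruples.

Otherwise, $T$ fixes one or two lines, and the other lines form continuum many infinite orbits. This gives two types of actions. Apart from finitely many types, their quadruples with $T$-invariant $U$ are those recorded by $J$. By Lemma 16, real eigenvalues contribute a factor polynomial in $n$.

*Non-real eigenvalues.* The type of the action is determined by the order $m$ of an eigenvalue. We may therefore take $\mathbb R^2=\mathbb C$ and $T=\lambda_m$, and then $U\in\{0,\mathbb C\}$.

If (3) has a nonzero solution with $\sigma=\mu=0$, then every network containing the node system has a realization with two uncontrollable modes. All such node systems are equivalent, and we set them aside. For the others, it remains to record when (6) has a nonzero solution together with each of
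$$\mu=0,\qquad x_{\rm in}=0,\qquad ax_{\rm in}+a'\psi\mu=0\quad(a,a'\text{ of type }*).$$
That is, we must record where three gain systems of size at most $n+1$ are regular.

A system without a perfect matching is never regular. Any other system can be permuted to block triangular form with fully indecomposable diagonal blocks [14, Ch. 4], and it is regular exactly when all these blocks are. At most one block contains $\psi$, and Lemma 15 applies to it.

Lemma 14 applies to each of the other blocks, with $L$ equal to the size of the block. Hence the set of orders at which all of them are regular is thin, or equals
$$\{m:\ m\nmid\ell\text{ for all }\ell\in S\}$$
for a set $S$ of positive integers with sum at most $n+1$. By the classical bound on the number of partitions, there are $2^{O(\sqrt n)}$ such sets $S$. Multiplying the counts and applying Lemma 12 completes the proof. ∎

### C. Proofs of Theorem 7 and Corollary 8

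From now on, $z=1/s$. A transfer function $g=zC(I-zA)^{-1}B$ is then a power series with $g(0)=0$. Scaling $A$ and $B$ shows that
$$
g\in\mathcal G(\Sigma)\quad\Longrightarrow\quad\alpha g(\beta z)\in\mathcal G(\Sigma)\qquad(\alpha,\beta\neq0). \tag{7}
$$

For a pattern polynomial $\mathcal F$, take a chain of states $0\to1\to\cdots\to\deg\mathcal F$ with $*$ edges and input state $0$. Join state $j$ to a new output state by the coefficient of $z^j$ in $\mathcal F$. This node system, the *filter* for $\mathcal F$, has transfer set $z^2\mathcal P(\mathcal F)$. We connect filters by $*$ links, whose gains can be absorbed into the filters.

A *span system* has unknown polynomials $f_0,f_1,\dots$, each with a given pattern, where $f_0$ has pattern $*$. Each of its conditions requires one unknown to lie in the real span of specified shifts $z^tf_j$ of other unknowns. We abbreviate $z^tf_0$ to $z^t$.

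Condition number $r$ holds if and only if $\sum_jf_jh_{rj}=0$ for some polynomials $h_{rj}$ of suitable patterns. Namely, the constrained unknown receives the multiplier $*$, and each listed shift contributes a term $?z^t$. Choose $D_0$ larger than the degrees of all these products, and put
$$
c=\sum_jf_jh_j,\qquad h_j=\sum_rz^{rD_0}h_{rj}. \tag{8}
$$
Each $h_j$ ranges over a pattern class. The $f_j$ solve the span system if and only if $c=0$ for some choice of the $h_j$. We fix $D$ larger than the sum of the pattern degrees of $f_j$ and $h_j$, for every $j$.

**Lemma 17.** *Given a quantifier-free formula $\varphi(\xi,\eta)$ with integer coefficients and $\xi\in\mathbb R^k$, one can construct in polynomial time a span system with distinguished unknowns $e_0,\dots,e_k$ whose values in solutions are exactly*
$$
e_0\sim1+\beta z,\qquad e_i\sim1+\xi_i\beta z\quad(1\le i\le k),
$$
*where $\beta\neq0$ and $\exists\eta\,\varphi(\xi,\eta)$ holds.*

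*Proof.* By the standard introduction of auxiliary variables (see [12, Lemma 1.6]), we may assume that $\varphi$ is a conjunction of equations $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=\xi_l$. Here all variables are denoted by $\xi_i$. Introduce $e_0$ with pattern $*+*z$, and an unknown $e_i$ with pattern $*+?z$ for each variable. The displayed formulas then define $\beta$ and the $\xi_i$. The equation $\xi_i=1$ is the condition $e_i\in\operatorname{span}\{e_0\}$.

Given unknowns $f\sim1+pz$, $f'\sim1+qz$ and $f''\sim1+rz$, introduce $y$ with pattern $*+?z+?z^2$ and the conditions
$$y\in\operatorname{span}\{f,z^2\},\qquad y\in\operatorname{span}\{f',zf''\}.$$
They hold exactly when $y\sim1+pz+(p-q)rz^2$. For two such unknowns, the condition $y\in\operatorname{span}\{y',z\}$ therefore says that $(p-q)r=(p'-q')r'$.

The values $0$, $\beta$ and $\beta\xi_i$ are supplied by $f_0$, $e_0$ and $e_i$. Addition and multiplication are thus expressed by
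$$(\beta\xi_l-\beta\xi_i)\beta=(\beta\xi_j-0)\beta,\qquad(\beta\xi_i-0)\beta\xi_j=(\beta\xi_l-0)\beta.\qquad∎$$

*Proof of Theorem 7.* We have $F=KG(I-WG)^{-1}H$, where $G$ is the diagonal matrix of node transfer functions. Hence equal transfer sets imply equivalence.

For scalar $F$, each of (P1)–(P4) says that $F\neq0$. Suppose that $g_0\in\mathcal G(\Sigma)\setminus\mathcal G(\Sigma')$. We construct an environment in which $F=0$ is possible with $\Sigma$ but not with $\Sigma'$.

Let $n$ be the dimension of $\Sigma$. Consider the pairs $p=\sum_{i=1}^np_iz^i$ and $q=1+\sum_{i=1}^nq_iz^i$ with $p/q\notin\mathcal G(\Sigma')$. One of them represents $g_0$. By the Tarski–Seidenberg theorem, their coefficients are described by a quantifier-free formula with integer coefficients. Apply Lemma 17 to this formula, with an extra variable equal to $-1$. That variable provides an unknown $e_-\sim1-\beta z$.

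We next assemble $p$ and $q$ from their coefficients. Given $y_j\sim1+\xi(\beta z)^j$, introduce $y_{j+1}$ with pattern $*+?z^{j+1}$, and require $y_{j+1}\in\operatorname{span}\{y_j,z^je_-\}$. This holds exactly when $y_{j+1}\sim1+\xi(\beta z)^{j+1}$. We thus obtain unknowns $y^{(i)}\sim1+q_i(\beta z)^i$. Introduce $\tilde q$ with pattern $*+?z+\dots+?z^n$ and the conditions
$$\tilde q\in\operatorname{span}\bigl(\{y^{(i)}\}\cup\{z^j:1\leq j\leq n,\ j\neq i\}\bigr),\qquad i=1,\dots,n.$$
They say that $\tilde q\sim q(\beta z)$. In the same way we obtain $\tilde p\sim1+p(\beta z)$.

Form (8) for this span system. Let the external input drive a filter for each $f_j$, followed by a filter for $h_j$. Add the term $*z^D$ to the two filters that follow $f_0$ and $\tilde p$. Let the filter for $\tilde q$ also drive a filter for $*z^D$, followed by the vacant node. Sum all branches at the external output. If the vacant node has transfer function $g$, then
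$$
F=z^4\bigl(c+z^D(\alpha_0f_0+\alpha_1\tilde p+\alpha_2\tilde qg)\bigr)
$$
with arbitrary nonzero $\alpha_0,\alpha_1,\alpha_2$.

Since $\deg c<D$, we have $F=0$ exactly when $c$ and the inner bracket both vanish. As $g(0)=0$, this can be achieved exactly when $g\sim p(\beta z)/q(\beta z)$ for some $\beta\neq0$ and one of the pairs above. This holds for $g_0$. By (7), it holds for no $g\in\mathcal G(\Sigma')$. ∎

*Proof of Corollary 8.* A transfer function of McMillan degree $n$ has no realization of smaller dimension, which proves the first claim.

For the second, let $n_0$ be the dimension of the network $E[\Sigma]$ just constructed, and let its output drive a chain of $L$ integrators. If $F=0$, the chain is never excited, so the controllable subspace has dimension at most $n_0$. If $F\neq0$, the transfer function to the end of the chain is nonzero and has relative degree greater than $L$. The controllable subspace then has dimension greater than $L$. ∎

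### D. Proof of Theorem 10

There are at most $n^33^{n^2}$ node systems of dimension at most $n$, which gives the upper bound.

Call a node system *forward* if a path of $*$ edges runs from its input state through all states to its output state, and all other edges point forward along this path. Every transfer function of a forward system of dimension $n$ is a polynomial of degree exactly $n$ in $z$. Hence forward systems are strongly minimal.

Let $\mathcal M\in\{0,*,?\}^{k\times k}$. Take the forward system with path
$$\delta_0\to\dots\to\delta_{4k+1}\to\xi_1\to\dots\to\xi_k\to\eta_{3k}\to\dots\to\eta_0$$
and the following edges, for $1\leq i,j\leq k$:

- $\delta_0\to\xi_j$ and $\delta_1\to\xi_j$, of type $?$;
- $\xi_j\to\eta_i$, of type $\mathcal M_{ij}$;
- $\xi_j\to\eta_{2k+j}$, of type $*$.

It has $8k+3$ states. After absorbing nonzero gains, its transfer functions satisfy
$$
z^{-3}g\equiv\sum_{i,j}M_{ij}z^if_j+\sum_ja_jz^{2k+j}f_j\pmod{z^{4k+1}}. \tag{9}
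$$
Here $f_1=t_1+t_1'z$ and $f_j=t_j+t_j'z+b_jzf_{j-1}$ for $j\geq2$. The parameters range over $M\in\mathcal P(\mathcal M)$, nonzero $a_j,b_j$, and arbitrary $t_j,t_j'$. Since $\deg f_j\leq j$, the first sum occupies degrees at most $2k$, and the second occupies degrees $2k+1,\dots,4k$.

Fix $j$, and consider those $g$ for which the second sum is a nonzero multiple of $z^{2k+j}$. If some $f_i$ were nonconstant, the degrees of $f_i,\dots,f_k$ would increase strictly, and the second sum would have degree greater than $3k$. So all $f_i$ are constant, and only $f_j$ is nonzero. This situation does occur, because $t_{j+1}'$ can cancel the contribution of $f_j$ to $f_{j+1}$.

For these $g$, the coefficients of $z,\dots,z^k$ in (9) range exactly over the pattern class of column $j$ of $\mathcal M$. Thus the transfer set determines $\mathcal M$, and Theorem 7 completes the proof. ∎

### E. Proof of Theorem 11

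By Theorem 7, we must decide equality of transfer sets.

*Membership.* For dimensions $n$ and $n'$, inclusion says that for every realization of the first system there is a realization of the second with the same first $n+n'$ Markov parameters. With existential variables for the vectors $A^tB$, this is a $\forall\exists$ sentence of polynomial size. The conjunction of the two inclusions can be written in the same form.

*Hardness.* Consider a sentence $\forall\xi\,\exists\eta\;\varphi$. We may assume that $\varphi$ is satisfiable, by adding a universal variable $\xi'$ and passing to $(\xi'=0)\vee\varphi$. Let $k$ be the number of universal variables. Take $e_0,\dots,e_k$ from Lemma 17, and $c$ and $D$ from (8). Put $L=D+2k+2$ and
$$r=\sum_{i=0}^k\alpha_iz^{2i}e_i,\qquad\alpha_i\neq0.$$
Define $r'$ in the same way from fresh copies of the $e_i$ that do not occur in $c$. Let $a$ have pattern $*+?z+\dots+?z^L$, and let $b$ be an arbitrary polynomial of degree at most $D$. We use node systems $\Sigma$ and $\Sigma'$ whose transfer functions are
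$$
z^8(ac+z^Dr+z^Lb)\qquad\text{and}\qquad z^8(ac+z^Dr'+z^Lb). \tag{10}
$$
Each consists of an input state, three layers of filters, and an output state. The branches are
$$f_j\to h_j\to a,\qquad e_i\to *z^{D+2i}\to *,\qquad b\to *z^L\to *,$$
with a single filter for $a$ and a single filter for each unknown. In $\Sigma'$, the second kind of branch starts from the fresh copies. Both systems are acyclic and are constructed in polynomial time.

Fix parameters for which $c\neq0$, and let $\rho<D$ be the lowest exponent in $c$. As $a$ varies, $ac$ runs modulo $z^L$ through all polynomials with lowest exponent $\rho$. The polynomial $b$ adjusts all higher coefficients. So both brackets in (10) run through all polynomials with lowest exponent $\rho$ and degree at most $L+D$, whatever $r$ and $r'$ are. The possible values of $\rho$ are the same for both systems. Hence parameters with $c\neq0$ contribute the same transfer functions to both.

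If $c=0$, the brackets are divisible by $z^D$. Their coefficients of $z^D,\dots,z^{L-1}$ are those of $r$ and $r'$, and the higher ones are arbitrary. By Lemma 17, $r$ encodes exactly the pairs $(\beta,\xi)$ with $\beta\neq0$ and $\exists\eta\,\varphi(\xi,\eta)$. Since $c=0$ is attainable, $r'$ encodes all pairs with $\beta\neq0$. Therefore $\mathcal G(\Sigma)=\mathcal G(\Sigma')$ if and only if the sentence is true.

*Strong minimality.* Add isolated states so that both systems have the same dimension $n$. Order the states of each topologically, with the input state first and the output state last. Between every two consecutive states, insert a path of $n$ new states with $*$ edges. This gives a forward system of dimension $n^2$. Finally, add $?$ edges from the state in position $n+1$ to those in positions $n+3,\dots,n^2$.

Every new path from input to output has at least $n+2$ states, so the coefficients of $z,\dots,z^{n+1}$ are unchanged. The coefficient of $z^{n^2}$ is an arbitrary nonzero number. The weights of the $?$ edges enter linearly, multiplying polynomials of exact degrees $n^2-1,\dots,n+2$. They therefore make all remaining coefficients arbitrary. The new transfer set is
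$$\{g+z^{n+2}h:\ g\in\mathcal G(\Sigma),\ \deg h=n^2-n-2\},$$
and likewise for $\Sigma'$. These two sets are equal if and only if the original ones are. ∎

## References

[1] J. Jia, B. M. Shali, H. J. van Waarde, M. K. Camlibel, and H. L. Trentelman, "Scalable controllability analysis of structured networks," arXiv:2012.09087, 2020.

[2] H. Mayeda and T. Yamada, "Strong structural controllability," *SIAM J. Control Optim.*, vol. 17, pp. 123–138, 1979.

[3] J. Jia, H. J. van Waarde, H. L. Trentelman, and M. K. Camlibel, "A unifying framework for strong structural controllability," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[4] Y. Ni, X. Lou, J. Jiao, and J. Jia, "Strong structural controllability of structured networks with MIMO node systems," arXiv:2305.10747, 2023.

[5] B. M. Shali, H. J. van Waarde, M. K. Camlibel, and H. L. Trentelman, "Properties of pattern matrices with applications to structured systems," arXiv:2011.12158, 2020.

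[6] J. Jia, H. L. Trentelman, and M. K. Camlibel, "Fault detection and isolation for linear structured systems," arXiv:2003.01502, 2020.

[7] "Spectral-angle realizability in topology-constrained matrix families," arXiv:2612.12926, 2026.

[8] Y. Du and J. S. Li, "Connectivity-constrained linear system realization: Feasibility and realizable sets," arXiv:2611.26811, 2026.

[9] E. Walter, Y. Lecourtier, and J. Happel, "On the structural output distinguishability of parametric models, and its relations with structural identifiability," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[10] T. Zaslavsky, "Biased graphs. I. Bias, balance, and gains," *J. Combin. Theory Ser. B*, vol. 47, pp. 32–52, 1989.

[11] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," in *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Math. 1346. Springer, 1988.

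[12] M. Schaefer and D. Štefankovič, "Beyond the existential theory of the reals," arXiv:2210.00571, 2022.

[13] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 5th ed. Oxford University Press, 1979.

[14] R. A. Brualdi and H. J. Ryser, *Combinatorial Matrix Theory*. Cambridge University Press, 1991.
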